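# The Input-to-State Gain of Entropic Optimal Transport Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mean-field swarm in $\mathbb R^d$ is steered toward a compactly supported target by entropic optimal transport with regularization $\varepsilon>0$. It is subject to diffusion of intensity $\sigma$ and to a velocity disturbance of root-mean-square size at most $\eta$. We ask how large its Wasserstein error can become. Without diffusion, distributional input-to-state stability fails for every target that is not a point: arbitrarily small disturbances collapse the swarm to a Dirac mass. For constant $\varepsilon,\sigma>0$, we prove that the worst-case ultimate error is

$$\min\Big\{\frac{\eta}{\sqrt{1-\lambda^2}},\ \sqrt{\eta^2+\lambda^2\ell^2}\Big\},\qquad \lambda=\Big(1-\frac{2\sigma}{\varepsilon}\Big)_+,$$

up to an additive $15\sqrt{d(\varepsilon+\sigma)}$, where $\ell^2$ is the total variance of the target. This formula equals the unit gain of exact transport precisely when $\sigma\ge\varepsilon/2$, unless the target is a point. Neither the target nor the initial measure needs a density. For initial measures smoothed by a Gaussian, we also bound the error under time-varying regularization and noise whose ratio $\sigma/\varepsilon$ is bounded below.

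## I. Introduction

Optimal transport (OT) provides a natural feedback for a large swarm: each agent moves toward the location that the optimal plan assigns to it. In an implementation the plan is regularized, the agents are noisy, and their velocities are disturbed. A designer needs to know what these three imperfections do when they act together.

Pascual and Martínez [1] carry Sontag's input-to-state stability [2] to Wasserstein space, under the name *distributional ISS* (dISS). They analyze the three imperfections one at a time. Velocity disturbances are measured in $L^2(\rho_t)$. Diffusion is treated under a bound on the Fisher information, and regularization under two-sided bounds on the densities of swarm and target. For the exact OT feedback, and while the state has a density, their computation gives

$$\tfrac{d}{dt}W_2(\rho_t,\rho^*)\le -W_2(\rho_t,\rho^*)+\|u_t\|_{L^2(\rho_t)}.$$

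The exact feedback therefore has unit gain. It is natural to expect that a small regularization changes this gain only slightly. We show that this is false.

Regularized transport is used in multi-agent control [3] and in generative modeling [4]. The long-time behavior of the noiseless Sinkhorn divergence flow is studied in [5] for Gaussians, and long-time error bounds are given in [6]. With diffusion, exponential convergence on compact domains is proved in [7], [8] for general smooth costs. Those rates come from log-Sobolev constants whose general bounds deteriorate exponentially as the noise decreases. The ratio $\sigma/\varepsilon=1/2$ is known to cancel the first-order regularization bias for smooth densities [8], [9]. To our knowledge, the gain of these flows under a persistent disturbance has not been determined.

*Statement of Contributions:* We first show that, without diffusion, any positive regularization destroys dISS for every non-Dirac target (Theorem IV.1). With constant positive diffusion, we determine the optimal gain function up to an additive term of order $\sqrt{d(\varepsilon+\sigma)}$. The upper bound holds from every initial measure of finite second moment, at a rate that depends only on $\sigma/\varepsilon$ (Theorem V.1). It is attained, up to such a term, for *every* compactly supported target, starting from an undisturbed equilibrium (Theorem V.4). Debiasing leaves the gain unchanged in the limit $\varepsilon\to0$ with $\sigma/\varepsilon$ fixed (Corollary V.7). Finally, we treat regularization and noise as time-varying signals, for smoothed initial measures (Theorem VI.1). In contrast with [1], the agents move in all of $\mathbb R^d$, with no walls.

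*Notation:* $\mathcal P_2$ is the set of probability measures on $\mathbb R^d$ with finite second moment, with the metric $W_2$. The norm and inner product of $L^2(\rho)$ are $\|\cdot\|_\rho$ and $\langle\cdot,\cdot\rangle_\rho$, and we drop the subscript when it is clear. The centered Gaussian density with variance $\tau$ in each coordinate is $k_\tau$. We write $\mathcal H(\rho)=\int\rho\log\rho$ and $I(\rho)=\|\nabla\log\rho\|_\rho^2$. Relative entropy and mutual information are $\mathrm{KL}$ and $\mathrm{MI}$. The target $\rho^*$ is any probability measure supported in a ball $\bar B_R$, translated to have mean zero. We set

$$\ell^2=\int|y|^2\,d\rho^*,\qquad W(\rho)=W_2(\rho,\rho^*).$$

## II. Preliminaries

**Definition II.1** *(Regularized transport):* For $\varepsilon>0$ and $\rho\in\mathcal P_2$,

$$G_\varepsilon(\rho)=\min\big\{\tfrac12\mathbb E|X-Y|^2+\varepsilon\,\mathrm{MI}(X;Y)\ :\ X\sim\rho,\ Y\sim\rho^*\big\}.$$

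For any two marginals in $\mathcal P_2$ the minimizing plan is unique. Its density with respect to the product measure is $e^{x\cdot y/\varepsilon}$ times a positive function of $x$ and a positive function of $y$, which are unique up to a constant factor [10]. Since $\rho^*$ has bounded support, we can write the plan as

$$\pi_\rho(dx,dy)=\rho(dx)\,e^{(x\cdot y-\varphi_\rho(x))/\varepsilon}\,\nu_\rho(dy),\qquad \varphi_\rho(x)=\varepsilon\log\int e^{x\cdot y/\varepsilon}d\nu_\rho(y),\tag{1}$$

where $\nu_\rho$ is a probability measure on $\bar B_R$. Unless stated otherwise, $(X,Y)\sim\pi_\rho$. Differentiating gives the known formulas (see, e.g., [11])

$$T_\rho(x):=\nabla\varphi_\rho(x)=\mathbb E[Y\mid X=x],\qquad \varepsilon\nabla T_\rho(x)=\mathrm{Cov}(Y\mid X=x).\tag{2}$$

Thus $T_\rho$ is monotone, bounded by $R$, and $R^2/\varepsilon$-Lipschitz. Put

$$b=T_\rho-\mathrm{Id},\qquad D=(\mathbb E|X-Y|^2)^{1/2},\qquad K=\mathbb E|Y-T_\rho(X)|^2 .$$

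Then

$$W\le D,\qquad D^2=\|b\|^2+K,\qquad \ell^2=\|T_\rho\|^2+K.\tag{3}$$

If $I(\rho)<\infty$, integration by parts and (2) give

$$\langle\nabla\log\rho,T_\rho\rangle=-K/\varepsilon,\qquad \langle\nabla\log\rho,b\rangle=d-K/\varepsilon.\tag{4}$$

We use the following classical inequalities, for $\mu,\mu'\in\mathcal P_2$ and $y\in\mathbb R^d$. The maximum-entropy and Stam inequalities [12] are

$$-\frac d2\log\Big(\frac{2\pi e}{d}\int|x-y|^2d\mu\Big)\le\mathcal H(\mu)\le\frac d2\log\frac{I(\mu)}{2\pi e d}.\tag{5}$$

The HWI inequality [13] and the convexity of $I$ and $\mathcal H$ give

$$\mathcal H(\mu)-\mathcal H(\mu')\le\sqrt{I(\mu)}\,W_2(\mu,\mu'),\qquad I(\mu*k_\tau)\le \frac d\tau,\qquad \mathcal H(\mu*k_\tau)\le\mathcal H(\mu).\tag{6}$$

The Gaussian Talagrand and log-Sobolev inequalities (see [13]) are

$$W_2^2(\mu,k_\tau)\le2\tau\,\mathrm{KL}(\mu|k_\tau)\le\tau^2\|\nabla\log(\mu/k_\tau)\|_\mu^2.\tag{7}$$

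The next two lemmas are of a standard type. Their proofs are in the appendices.

**Lemma II.2** *(Continuity and chain rule):* The function $G_\varepsilon(\rho)$ is locally Lipschitz in $(\varepsilon,\rho)$. For fixed $\varepsilon$, if $\rho_j\to\rho$ in $W_2$, then $T_{\rho_j}\to T_\rho$ locally uniformly. Suppose that a continuous curve in $\mathcal P_2$ solves $\partial_t\rho+\nabla\cdot(\rho v)=0$ with $\|v_t\|_{\rho_t}$ locally integrable, and that $\varepsilon_t>0$ is locally Lipschitz. Then $G_{\varepsilon_t}(\rho_t)$ is locally absolutely continuous, and for a.e. $t$

$$\tfrac d{dt}G_{\varepsilon_t}(\rho_t)=-\langle b,v_t\rangle+\dot\varepsilon_t\,\mathrm{MI}(X;Y).$$

**Lemma II.3** *(Entropy along diffusions):* Let a continuous curve $(\rho_t)_{t\ge0}$ in $\mathcal P_2$ solve $\partial_t\rho+\nabla\cdot(\rho f)=\sigma_t\Delta\rho$, where $\sigma_t>0$ and $\|f_t\|_{\rho_t}$, $\sigma_t$, $1/\sigma_t$ are locally bounded. On $(0,\infty)$, the function $I(\rho_t)$ is locally integrable, $\mathcal H(\rho_t)$ is locally absolutely continuous, and for a.e. $t$

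$$\tfrac d{dt}\mathcal H(\rho_t)=\langle\nabla\log\rho_t,\ f_t-\sigma_t\nabla\log\rho_t\rangle .$$

If $\mathcal H(\rho_0)<\infty$, the same holds on $[0,\infty)$.

## III. Problem Formulation

Agents that follow $dx=(T_{\rho_t}(x)-x+u_t(x))\,dt+\sqrt{2\sigma}\,dB_t$ have the mean-field equation

$$\partial_t\rho_t+\nabla\cdot\big(\rho_t\,(T_{\rho_t}-\mathrm{Id}+u_t)\big)=\sigma\Delta\rho_t .\tag{8}$$

Up to the normalization of the cost, this is the regularized flow of [1, Sec. V], with the additive disturbance and the diffusion considered there.

A *trajectory* is a continuous curve $\rho:[0,\infty)\to\mathcal P_2$ and a Borel field $u$ that solve (8) in the sense of distributions, with

$$\|u\|_c:=\operatorname*{ess\,sup}_{t\ge0}\|u_t\|_{\rho_t}<\infty .$$

This includes state-dependent disturbances. Our upper bounds hold for every trajectory and our lower bounds construct one, so we need no uniqueness theory.

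**Problem 1.** Determine the worst-case ultimate error

$$\gamma^\star(\eta)=\sup\Big\{\limsup_{t\to\infty}W(\rho_t)\ :\ (\rho,u)\text{ is a trajectory},\ \|u\|_c\le\eta\Big\},$$

and find a dISS estimate that realizes it.

Some additive offset is unavoidable, because $\rho^*$ is in general not an equilibrium of (8). For example, if $\rho^*=\delta_0$, the equilibrium is $k_\sigma$ and $W(k_\sigma)=\sqrt{d\sigma}$.

## IV. Loss of dISS without Diffusion

A disturbance that is small in $L^2(\rho_t)$ can still overpower a small part of the swarm. Under a Lipschitz feedback, agents that have been brought together can be kept together at almost no cost. The swarm can therefore be collected piece by piece.

**Theorem IV.1** *(Collapse under small disturbances):* Let $\sigma=0$. Replace $T_\rho$ in (8) by any field $\Psi_\rho$ that is bounded by $R$ and $L$-Lipschitz, uniformly in $\rho$, and such that $\rho\mapsto\Psi_\rho(x)$ is $W_2$-continuous for each $x$. For every $\rho_0\in\mathcal P_2$ and $\eta>0$, there is a trajectory from $\rho_0$ such that $\|u\|_c\le\eta$, $\|u_t\|_{\rho_t}\to0$, and the variance of $\rho_t$ tends to zero. This applies to $\Psi=T$ for every $\varepsilon>0$, and in that case $\rho_t\to\delta_0$.

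*Proof:* Let $X_0\sim\rho_0$, let the label $J$ be uniform on $\{1,\dots,N\}$, and fix $\Theta>0$. With $\rho_t=\mathrm{law}(X_t)$ and $z_0=0$, consider

$$\dot z=\Psi_{\rho_t}(z)-z,\qquad \dot X=\Psi_{\rho_t}(X)-X+U_t,\qquad U_t=\mathbf 1_{\{t\ge J\Theta\}}\big(\Psi_{\rho_t}(z)-\Psi_{\rho_t}(X)\big).$$

Whatever curve is used as the subscript of $\Psi$, solutions satisfy

$$|z_t|\le R,\qquad |X_t|\le|X_0|+R,\qquad |\dot X_t|\le|X_0|+2R.$$

To construct a solution, replace that subscript by $\rho_{(t-1/j)_+}$ and solve on successive intervals. The resulting curves of laws are uniformly Lipschitz and take values in a compact subset of $\mathcal P_2$. A subsequence converges locally uniformly as $j\to\infty$. Along it the fields converge pointwise and boundedly, so by Gronwall's inequality the paths converge to a solution.

The law $\rho_t$ solves the continuity equation with input $u_t(x)=\mathbb E[U_t\mid X_t=x]$, and $\|u_t\|^2\le\mathbb E|U_t|^2$. For $t\ge J\Theta$ we have $\frac d{dt}(X-z)=-(X-z)$, so

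$$|X_t-z_t|\le(|X_0|+2R)\,e^{-(t-J\Theta)}.$$

At any time, at most one label satisfies $0\le t-J\Theta<\Theta$. Therefore

$$\|u\|_c^2\le \frac{4R^2}N+L^2e^{-2\Theta}\,\mathbb E(|X_0|+2R)^2,$$

which is at most $\eta^2$ for large $N$ and $\Theta$. After time $N\Theta$, both $\mathbb E|X_t-z_t|^2$ and $\mathbb E|U_t|^2$ tend to zero exponentially.

The field $T$ satisfies the hypotheses by (2) and Lemma II.2. Since $\int T_\rho\,d\rho=0$, in that case $\frac d{dt}\mathbb EX_t=-\mathbb EX_t+\mathbb EU_t$. Hence $\mathbb EX_t\to0$. ∎

**Remark IV.1** *(Consequences):* Every Dirac mass is at distance at least $\ell$ from $\rho^*$. So no dISS estimate with an offset smaller than $\ell$ can hold, even from $\rho_0=\rho^*$ and however small $\varepsilon$ is. These trajectories eventually violate any density bound, so they lie outside the hypotheses that [1] places on the regularized flow. For a swarm of $N$ agents, one may take $J$ to be the index of the agent, and then any $\eta>2R/\sqrt N$ suffices.

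## V. The Gain with Diffusion

In this section $\varepsilon,\sigma>0$ are constant, and $G=G_\varepsilon$. Define

$$s=\frac\sigma\varepsilon,\qquad\lambda=(1-2s)_+,\qquad\Gamma=\frac1{\sqrt{1-\lambda^2}},\qquad r=\sqrt{d(\varepsilon+\sigma)},\tag{9}$$

$$\gamma(\eta)=\min\big\{\Gamma\eta,\ \sqrt{\eta^2+\lambda^2\ell^2}\big\}.$$

Thus $\Gamma=1/(2\sqrt{s(1-s)})$ for $s\le1/2$, and $\Gamma=1$ for $s\ge1/2$. The function $\gamma$ is of class $\mathcal K_\infty$ and is $\Gamma$-Lipschitz, and $\gamma(\eta)\ge\eta$.

When $I(\rho)<\infty$, we write

$$n=\sigma\nabla\log\rho,\qquad P=\|n\|,\qquad w=b-n,\qquad a(\rho)=\|w\|.$$

Then (8) is the continuity equation with velocity $w+u$. The input $u=-w$, of size $a(\rho)$, holds the swarm at $\rho$.

### A. The dISS estimate

**Theorem V.1** *(Upper bound):* Every trajectory of (8) satisfies, for all $t\ge0$,

$$W(\rho_t)\le e^{-t/\Gamma^2}\,W(\rho_0)+\gamma(\|u\|_c)+15r .$$

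The proof uses two lemmas. The first is the source of the formula for $\gamma$.

**Lemma V.2** *(Error bound):* If $\rho\in\mathcal P_2$ and $I(\rho)<\infty$, then

$$\max\{D,P\}^2\le\gamma(a(\rho))^2+d\max\{\varepsilon,2\sigma\}.$$

*Proof:* By (4), $\langle n,T_\rho\rangle=-sK$ and $\langle n,b\rangle=d\sigma-sK$. Since $2s\ge1-\lambda$, (3) gives

$$a^2+2d\sigma=\|b\|^2+2sK+P^2\ \ge\ D^2+(P^2-\lambda K).\tag{10}$$

The equality gives the claim for $P$. Next we expand two squares, using (3) and the identity $\lambda(2s+\lambda)=\lambda$:

$$0\le\|n+\lambda T_\rho\|^2=(P^2-\lambda K)+\lambda^2\ell^2,$$

$$0\le\|n+\lambda b\|^2=(P^2-\lambda K)+\lambda^2D^2+2\lambda d\sigma .$$

Inserted in (10), the first yields $D^2\le a^2+\lambda^2\ell^2+2d\sigma$. The second yields $(1-\lambda^2)D^2\le a^2+2(1+\lambda)d\sigma$, that is,

$$D^2\le\Gamma^2a^2+\frac{2d\sigma}{1-\lambda}=\Gamma^2a^2+d\max\{\varepsilon,2\sigma\}.\qquad ∎$$

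The second lemma compares the free energy $G+\sigma\mathcal H$ with $W^2/2$. The comparison is uniform over targets once we subtract the finite constants

$$i_*=\mathrm{MI}(Y;Y+\sqrt\varepsilon Z),\qquad \mathcal H_*=\mathcal H(\rho^**k_\sigma),$$

where $Z$ is an independent standard Gaussian. The resampling step below is a variant of the block approximation of [15]. For bounds on $D-W$ under additional assumptions on the marginals, see [16].

**Lemma V.3** *(Lyapunov functional):* For every $\rho\in\mathcal P_2$, with $P=\infty$ if $I(\rho)=\infty$,

$$D^2-rD\le2(G-\varepsilon i_*)\le(W+\sqrt2\,r)^2,\tag{11}$$

$$-rW\le\sigma(\mathcal H-\mathcal H_*)\le r(W+P).\tag{12}$$

Consequently $D\le W+3r$. Moreover, the formula

$$\mathcal V^2=2(G-\varepsilon i_*)+2\sigma(\mathcal H-\mathcal H_*)+3r^2$$

defines a functional $\mathcal V>0$ such that

$$W\le\mathcal V+2r,\qquad\text{and}\qquad \mathcal V\le\gamma(a(\rho))+6r\ \text{ if } I(\rho)<\infty.\tag{13}$$

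*Proof:* Let $Y'=Y+\sqrt\varepsilon Z$. The chain rule for mutual information, the capacity bound for the Gaussian channel, and Jensen's inequality give

$$i_*\le\mathrm{MI}(X;Y)+\mathrm{MI}(Y;Y'\mid X)\le\mathrm{MI}(X;Y)+\frac d2\log\Big(1+\frac{D^2}{d\varepsilon}\Big).$$

Since $\log(1+x^2)\le x$ for $x\ge0$, the left inequality in (11) follows.

For the right inequality, take a $W_2$-optimal pair $(X_0,Y_0)$ for $(\rho,\rho^*)$ and put $Y_0'=Y_0+\sqrt\varepsilon Z$. Draw $Y_1$ from the conditional law of $Y_0$ given $Y_0'$, conditionally independently of $(X_0,Y_0)$. Then $Y_1\sim\rho^*$, and $\mathrm{MI}(X_0;Y_1)\le\mathrm{MI}(Y_0';Y_1)=i_*$. Also,

$$\mathbb E|Y_1-Y_0|^2=2\,\mathbb E\big|Y_0-\mathbb E[Y_0|Y_0']\big|^2\le2d\varepsilon .$$

Using $(X_0,Y_1)$ as a competitor in Definition II.1 proves (11). Because $(D-r)^2\le D^2-rD$ when $D\ge r$, it follows that $D\le W+3r$.

By (6), we have

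$$|\mathcal H(\rho*k_\sigma)-\mathcal H_*|\le\sqrt{d/\sigma}\;W,\qquad 0\le\mathcal H(\rho)-\mathcal H(\rho*k_\sigma)\le\sqrt{d\sigma\,I(\rho)} .$$

These prove (12).

The lower bounds give $\mathcal V^2\ge D^2-3rD+3r^2=(D-\frac32r)^2+\frac34r^2$. Hence $\mathcal V>0$ and $W\le D\le\mathcal V+2r$. With $M=\max\{W,P\}$, the upper bounds give

$$\mathcal V^2\le(M+\sqrt2r)^2+4rM+3r^2\le(M+4r)^2.$$

Finally, $M\le\gamma(a)+2r$ by Lemma V.2. ∎

*Proof of Theorem V.1:* Put

$$\eta=\|u\|_c,\qquad W_0=W(\rho_0),\qquad A=\max\{W_0,\eta\}+r,\qquad t_0=r/A\le1.$$

Lemmas II.2 and II.3 justify the derivatives below for a.e. $t>0$.

*Step 1: the initial layer.* The initial entropy may be infinite, so we first bound $\mathcal V(\rho_{t_0})$. By (4),

$$\dot G=-\|b\|^2-\langle b,u\rangle+d\sigma-sK\le\eta^2/4+r^2 .$$

For $t\le t_0$, (11) then gives

$$2(G(\rho_t)-\varepsilon i_*)\le(W_0+\sqrt2r)^2+(\eta^2/2+2r^2)\,t_0\le(A+2r)^2.\tag{14}$$

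Using (11) again, on $[0,t_0]$ we have

$$W\le D\le A+3r\le4A,\qquad\|b+u\|\le D+\eta\le4A.\tag{15}$$

Let $\chi=\sigma(\mathcal H-\mathcal H_*)/r-8A$. By (12) and (15), $\chi\le P-4A$. Wherever $\chi>0$ on $(0,t_0]$,

$$r\dot\chi=\langle n,b+u-n\rangle\le-P(P-4A)\le-\chi^2 .$$

If $\chi(t_0)>0$, then $\chi>0$ on all of $(0,t_0]$, and $\frac d{dt}(1/\chi)\ge1/r$ there. In every case $\chi(t_0)\le r/t_0=A$. Thus $\sigma(\mathcal H-\mathcal H_*)\le9Ar$ at time $t_0$. Together with (14), this gives

$$\mathcal V(\rho_{t_0})^2\le(A+2r)^2+18Ar+3r^2\le(A+11r)^2.$$

In particular,

$$\mathcal V(\rho_{t_0})\le W_0+\gamma(\eta)+12r.\tag{16}$$

*Step 2: decay.* Along the trajectory,

$$\mathcal V\dot{\mathcal V}=-\langle w,w+u\rangle\le-a(a-\eta).$$

Suppose that $\mathcal V>\gamma(\eta)+12r$. By (13), $\gamma(a)>\gamma(\eta)$, so $a>\eta$. Since $\gamma$ is $\Gamma$-Lipschitz,

$$\Gamma a\ge\mathcal V-6r,\qquad\Gamma(a-\eta)\ge\gamma(a)-\gamma(\eta)\ge\mathcal V-6r-\gamma(\eta).$$

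The product of the two right-hand sides is at least $\mathcal V(\mathcal V-\gamma(\eta)-12r)$. Therefore

$$\dot{\mathcal V}\le-\Gamma^{-2}\big(\mathcal V-\gamma(\eta)-12r\big).$$

By (13) and (16), for $t\ge t_0$,

$$W(\rho_t)\le e^{-(t-t_0)/\Gamma^2}W_0+\gamma(\eta)+14r.$$

For $t\le t_0$, (15) gives $W(\rho_t)\le W_0+\gamma(\eta)+4r$. In both cases, replacing the coefficient of $W_0$ by $e^{-t/\Gamma^2}$ costs at most $t_0W_0\le r$. ∎

### B. Worst-case disturbances

**Theorem V.4** *(The gain is attained for every target):* Equation (8) with $u=0$ has an equilibrium $\bar\rho$, with $W(\bar\rho)\le\sqrt2\,r$, that has the following property. For every $\eta>0$ there is a trajectory from $\bar\rho$ with $\|u\|_c\le\eta$ that is constant after a finite time, and whose final state satisfies

$$W\ge\gamma(\eta)-5r .$$

If $\Gamma\eta>\ell$, there is also such a trajectory whose final state is instead within $\sqrt{d\sigma}$ of $\delta_0$.

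Together with Theorem V.1, this answers Problem 1:

$$\boxed{\ \gamma(\eta)-5r\ \le\ \gamma^\star(\eta)\ \le\ \gamma(\eta)+15r\ }$$

The disturbance holds a growing fraction $m$ of the swarm in one cluster and leaves the rest in equilibrium. The shape of the cluster is suggested by the equality case of Lemma V.2. It is an entropic analogue of the density $e^{-\varphi}$ in the moment measure problem [17].

Let $\mathcal X$ be the set of convex $C^1$ functions $\varphi$ such that $\varphi(0)=0$, $|\nabla\varphi|\le R$, and $\nabla\varphi$ is $R^2/\varepsilon$-Lipschitz. By Arzelà–Ascoli, $\mathcal X$ is a compact convex set for the norm $\sup_x|\nabla\varphi(x)|/(1+|x|)$. Convergence in $\mathcal X$ is locally uniform convergence of gradients.

For $p=(m,\varphi,z)\in[0,1]\times\mathcal X\times\bar B_R$, define the probability densities

$$\mu_0\propto\exp\frac{\varphi(x)-|x|^2/2}{\sigma},\qquad \mu_1\propto\exp\frac{-\lambda\varphi(x)+(1+\lambda)z\cdot x-|x|^2/2}{\sigma},$$

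and let $\rho_p=(1-m)\mu_0+m\mu_1$. For a constant $c$ independent of $p$,

$$c^{-1}e^{-c|x|}\le\rho_p/k_\sigma\le c\,e^{c|x|},\qquad\sigma|\nabla\log\rho_p|\le|x|+3R.\tag{17}$$

**Lemma V.5** *(A continuum of forced equilibria):* There is a connected set $\mathcal C$ of parameters $p$, meeting both $\{m=0\}$ and $\{m=1\}$, on which

$$\Gamma\,a(\rho_p)\le\min\{\ell,\ W(\rho_p)+4r\}.\tag{18}$$

At points of $\mathcal C$ with $m=0$, we have $w=0$. At points with $m=1$, we have $\int w\,d\rho_p=0$ and $W_2(\rho_p,\delta_0)\le\sqrt{d\sigma}$.

*Proof:* We use Browder's continuation theorem [18]. If $\mathcal Y$ is a nonempty compact convex subset of a locally convex space and $\Phi:[0,1]\times\mathcal Y\to\mathcal Y$ is continuous, then $\{(m,y):\Phi(m,y)=y\}$ contains a connected set that meets both $m=0$ and $m=1$.

Take $\mathcal Y=\mathcal X\times\bar B_R$ and

$$\Phi(p)=\Big(\varphi_{\rho_p},\ \int\nabla\varphi\,d\mu_1\Big).$$

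This map is continuous by (17), dominated convergence, and Lemma II.2. Let $\mathcal C$ be the resulting connected set, and fix $p\in\mathcal C$. Then $T:=\nabla\varphi=T_{\rho_p}$, $z=\int T\,d\mu_1$, and

$$\sigma\nabla\log\mu_0=T-x,\qquad\sigma\nabla\log\mu_1=-\lambda(T-z)-(x-z).\tag{19}$$

It follows that

$$w=\frac{m\mu_1}{\rho_p}\,(1+\lambda)(T-z).\tag{20}$$

Integrating the second identity in (19) against $\mu_1$ shows that $\mu_1$ has mean $z$. Since $T$ is monotone,

$$c_1:=\int(T-z)\cdot(x-z)\,d\mu_1=\int(T(x)-T(z))\cdot(x-z)\,d\mu_1\ge0 .$$

Set $A_1=\int|T-z|^2d\mu_1$ and $K_1=\int\operatorname{tr}\mathrm{Cov}(Y|X=x)\,d\mu_1$. Test the same identity with $x-z$ and with $T-z$, and integrate by parts. This gives

$$d\sigma=\lambda c_1+\int|x-z|^2d\mu_1,\qquad sK_1=\lambda A_1+c_1.\tag{21}$$

The second equality implies $2\lambda A_1\le(1-\lambda)K_1$, because $1-\lambda=2s$ whenever $\lambda>0$. Equivalently, $(1+\lambda)A_1\le(1-\lambda)(A_1+K_1)$. By (20) and $m\mu_1\le\rho_p$,

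$$a(\rho_p)^2\le m(1+\lambda)^2A_1\le(1-\lambda^2)\,m(A_1+K_1).$$

Now realize $\pi_{\rho_p}$ by drawing a label $J\in\{0,1\}$ with $\mathbb P(J=1)=m$, then $X\sim\mu_J$, and then $Y$ from the kernel in (1). We have

$$m(A_1+K_1)=\mathbb E\big[|Y-z|^2\mathbf 1_{J=1}\big].$$

This is at most $\ell^2$, since $z=\mathbb E[Y|J=1]$ when $m>0$. By the triangle inequality and the first equality in (21), it is also at most $(D+\sqrt{d\sigma})^2\le(W+4r)^2$. This proves (18).

If $m=0$, then $w=0$ by (20). If $m=1$, then $z=\mathbb EY=0$, and the remaining claims follow from (20) and (21). ∎

Say that $\rho'$ is *$\eta$-reachable* from $\rho$ if a solution of (8) with $\|u_t\|\le\eta$ joins $\rho$ to $\rho'$ in finite time. This relation is transitive.

**Lemma V.6** *(Slow motion):*

1. Let $(\rho_\tau)_{\tau\in[0,1]}$ be a continuous curve that solves the continuity equation with velocity $v_\tau$. If $\sup_\tau\|v_\tau\|<\infty$ and $\sup_\tau a(\rho_\tau)<\eta$, then its endpoint is $\eta$-reachable from its starting point.
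2. If $a(\rho_p)<\eta$, then for all $p'$ near $p$ we have $a(\rho_{p'})<\eta$, and each of $\rho_p,\rho_{p'}$ is $\eta$-reachable from the other.

*Proof:* For the first claim, the curve $t\mapsto\rho_{t/\Theta}$ solves (8) with $u=v/\Theta-w$. It suffices to take $\Theta$ large.

For the second, let $\rho_\tau=(1-\tau)\rho_p+\tau\rho_{p'}$. These densities also satisfy (17). By dominated convergence and Lemma II.2, $a(\rho_\tau)$ is jointly continuous in $(p',\tau)$. Hence $\sup_\tau a(\rho_\tau)<\eta$ for $p'$ near $p$.

It remains to find a velocity of bounded norm. Put $f_0=\rho_p-\rho_{p'}$, let $k$ be the one-dimensional Gaussian density of variance $\sigma$, and define

$$f_j(x)=k(x_1)\cdots k(x_j)\int f_0\,dx_1\cdots dx_j,\qquad F_j(x)=\int_{-\infty}^{x_j}(f_{j-1}-f_j)\,dx_j .$$

Since $f_d=0$, we have $\nabla\cdot F=f_0=-\partial_\tau\rho_\tau$. The integral of $f_{j-1}-f_j$ over the whole $x_j$-axis vanishes, so $F_j$ can be estimated by the tail on either side of $x_j$. With (17), this gives $|F|\le c'e^{c'|x|}k_\sigma$ for some $c'$. Thus $\int|F|^2/\rho_\tau$ is bounded uniformly in $\tau$. Apply the first claim with $v_\tau=F/\rho_\tau$, in both time directions. ∎

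*Proof of Theorem V.4:* Let $\bar\rho=\rho_p$ for a point $p\in\mathcal C$ with $m=0$. It is an equilibrium, and $W(\bar\rho)\le\sqrt2r$ by Lemma V.2. Any state with $a<\eta$ can be held forever, so it is enough to reach a suitable one. Let

$$\mathcal R=\{p\in\mathcal C:\ a(\rho_p)<\eta,\ \rho_p\text{ is }\eta\text{-reachable from }\bar\rho\}.$$

This set is nonempty. By Lemma V.6, it is open in $\mathcal C$ and contains each of its limit points in $\mathcal C$ at which $a<\eta$. Since $\mathcal C$ is connected, either $\sup_{\mathcal R}a=\eta$ or $\mathcal R=\mathcal C$.

In the first case, choose $p\in\mathcal R$ with $\Gamma a(\rho_p)\ge\Gamma\eta-r$. By (18),

$$W(\rho_p)\ge\Gamma\eta-5r\ge\gamma(\eta)-5r.$$

In the second case, we reach a state $\rho_p$ with $m=1$. Its value $a_1=a(\rho_p)$ satisfies $a_1<\eta$ and $a_1^2\le(1-\lambda^2)\ell^2$. Translate this state by $\xi\in\mathbb R^d$. The optimal plan becomes the law of $(X+\xi,Y)$, so $w$ becomes $w(\cdot-\xi)-\xi$. Since $\int w\,d\rho_p=0$, the translate has

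$$a^2=a_1^2+|\xi|^2.$$

By Lemma V.6, every translate with $|\xi|^2<\eta^2-a_1^2$ is $\eta$-reachable. It lies within $r$ of $\delta_\xi$, so its error is at least $\sqrt{\ell^2+|\xi|^2}-r$. As $|\xi|^2\uparrow\eta^2-a_1^2$, this lower bound tends to a value of at least $\sqrt{\eta^2+\lambda^2\ell^2}-r\ge\gamma(\eta)-r$.

Finally, if $\Gamma\eta>\ell$, then (18) excludes the first case. The state with $m=1$ is then reached, and it is within $\sqrt{d\sigma}$ of $\delta_0$. ∎

A common remedy for regularization bias is the Sinkhorn divergence flow [4]–[6]. It replaces $T_\rho-\mathrm{Id}$ by $T_\rho-\widetilde T_\rho$, where $\widetilde T_\rho(x)=\mathbb E[X'|X=x]$ under the entropic plan from $\rho$ to itself.

**Corollary V.7** *(Debiasing does not improve the gain):* With this replacement in (8), Theorem V.1 holds with $\gamma(\|u\|_c+\sqrt{d\varepsilon})$ in place of $\gamma(\|u\|_c)$. For $\eta>\sqrt{d\varepsilon}$, the worst-case ultimate error is at least $\gamma(\eta-\sqrt{d\varepsilon})-5r$. In particular, for each $\eta>0$ it converges to $\gamma(\eta)$ as $\varepsilon\to0$ with $s$ fixed.

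*Proof:* The two flows differ by the input $\mathrm{Id}-\widetilde T_\rho$. It therefore suffices to show that $\mathbb E|X-X'|^2\le d\varepsilon$. By symmetry and uniqueness, the self-plan has density $\alpha(x)\alpha(x')k_\varepsilon(x-x')$ with respect to $\rho\otimes\rho$, for some $\alpha>0$. The function

$$(|x|^2-d\varepsilon)k_\varepsilon(x)=\varepsilon^2\Delta k_\varepsilon(x)$$

has a nonpositive Fourier transform. Its quadratic form on the finite measure $\min\{\alpha,j\}\rho$ is thus nonpositive. Let $j\to\infty$ and use dominated convergence. ∎

## VI. Time-Varying Regularization and Noise

In [1], regularization and noise are input signals. We now allow both to vary, with $T_{\rho_t}$ computed at the current value $\varepsilon_t$. A second Lyapunov functional gives the same slope $\Gamma$, with decay rate one.

**Theorem VI.1** *(Time-varying signals):* Let $\varepsilon_t>0$ be locally Lipschitz. Let $\sigma_t$ be measurable and locally bounded, with $\sigma_t\ge s\varepsilon_t$ for a constant $s>0$. Define $\Gamma$ from this $s$ as in (9), and put

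$$\kappa_t=1-\frac{\sigma_t}{\varepsilon_t}+\frac{\dot\varepsilon_t}{2\varepsilon_t},\qquad\bar\eta=\operatorname*{ess\,sup}_{t\ge0}\big(\|u_t\|_{\rho_t}+|\kappa_t|\sqrt{d\varepsilon_t}\big).$$

Every trajectory with $\rho_0=\mu*k_{\varepsilon_0}$ for some $\mu\in\mathcal P_2$ satisfies

$$W_2(\rho_t,\rho^**k_{\varepsilon_t})\le e^{-t}\,W_2(\mu,\rho^*)+\Gamma\bar\eta .$$

*Proof:* Let $\pi^y$ be the law of $X$ given $Y=y$. We use the Schrödinger cost

$$\mathcal S^2:=2G_\varepsilon+2\varepsilon\mathcal H+d\varepsilon\log(2\pi\varepsilon)=2\varepsilon\int\mathrm{KL}\big(\pi^y\,|\,k_\varepsilon(\cdot-y)\big)\,d\rho^*(y).\tag{22}$$

The plan $\pi_\rho$ minimizes the last expression over all couplings. At $t=0$, compare it with $(X'+\sqrt{\varepsilon_0}Z,Y)$, where $(X',Y)$ is optimal for $W_2(\mu,\rho^*)$. Convexity of $\mathrm{KL}$ gives $\mathcal S_0\le W_2(\mu,\rho^*)$.

*Step 1: static bounds.* Suppose that $I(\rho)<\infty$. By (1),

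$$\varepsilon\nabla\log\frac{\pi^y}{k_\varepsilon(\cdot-y)}=\varepsilon\nabla\log\rho-b=:g,$$

which does not depend on $y$. Put $q=\|g\|_\rho$. Applying (7) for each $y$ and averaging gives

$$W_2(\rho,\rho^**k_\varepsilon)\le\mathcal S\le q.\tag{23}$$

Let $h=\sqrt{d\varepsilon}$ and $E=D^2-h^2$. Up to normalization, $E$ is the conserved energy of the Schrödinger bridge [9]. By (3) and (4), $\langle g,b\rangle=-E$. We claim that

$$|\mathcal S^2-E|\le hq.\tag{24}$$

Indeed, $\mathcal S^2-E=2\varepsilon\big(\mathbb E\,\mathcal H(\pi^Y)-\mathcal H(k_\varepsilon)\big)$. With $Q^2=\varepsilon^2\,\mathbb E\,I(\pi^Y)$, (5) and Jensen's inequality give

$$-2h^2\log(D/h)\le\mathcal S^2-E\le2h^2\log(Q/h).$$

In particular $QD\ge h^2$. Since $g=\varepsilon\nabla\log\pi^y+(x-y)$, integration by parts gives $q^2=Q^2+D^2-2h^2$. Hence

$$q\ge|Q-h^2/Q|\qquad\text{and}\qquad q\ge|D-h^2/D|.$$

The inequality $2\log x\le|x-1/x|$ now proves (24).

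*Step 2: decay.* Write $s_t=\sigma_t/\varepsilon_t$. The velocity in (8) is $(1-s_t)b-s_tg+u$. By (22), the coefficient of $\dot\varepsilon$ in $\frac d{dt}\mathcal S^2$ is

$$2\,\mathrm{MI}(X;Y)+2\mathcal H+d\log(2\pi e\varepsilon)=(\mathcal S^2-E)/\varepsilon.$$

Lemmas II.2 and II.3 apply from $t=0$, since $\mathcal H(\rho_0)<\infty$. With $B=(1-s_t)\mathcal S^2+s_tq^2$, they and (24) give

$$\begin{aligned}\tfrac12\tfrac d{dt}\mathcal S^2&=\frac{\dot\varepsilon}{2\varepsilon}(\mathcal S^2-E)-(1-s_t)E-s_tq^2+\langle g,u\rangle\\&=-B+\kappa_t(\mathcal S^2-E)+\langle g,u\rangle\ \le\ -B+q\bar\eta .\end{aligned}$$

By (23), $B$ is nondecreasing in $s_t$. Thus $B\ge\mathcal S^2$ and, with $s'=\min\{s,1/2\}$,

$$B\ge(1-s')\mathcal S^2+s'q^2\ge2\sqrt{s'(1-s')}\,\mathcal Sq=\mathcal Sq/\Gamma .$$

Whenever $\mathcal S>\Gamma\bar\eta$, we obtain

$$\mathcal S\dot{\mathcal S}\le-B\,(1-\Gamma\bar\eta/\mathcal S)\le-\mathcal S(\mathcal S-\Gamma\bar\eta).$$

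Therefore $\mathcal S_t\le e^{-t}\mathcal S_0+\Gamma\bar\eta$, and (23) completes the proof. ∎

**Remark VI.1** *(Matched schedules):* The term $\kappa_t$ vanishes when $\dot\varepsilon=2(\sigma-\varepsilon)$. For constant $\sigma=\varepsilon$, the estimate has rate one, gain one and no offset, relative to the equilibrium $\rho^**k_\varepsilon$. In the terminology of [1], (23) says that $G_\varepsilon+\varepsilon\mathcal H$ has quadratic growth and gradient dominance with constant one, whatever $d$, $\varepsilon$ and $\rho^*$ are. For $\varepsilon_t=\varepsilon_0e^{-t}$ and $\sigma_t=\varepsilon_t/2$, the target itself is recovered:

$$W_2(\rho_t,\rho^*)\le e^{-t}W_2(\mu,\rho^*)+e^{-t/2}\sqrt{d\varepsilon_0}+\|u\|_c .$$

## VII. An Explicit Example

Let $d=1$ and $\rho^*=\frac12(\delta_{-1}+\delta_1)$, so that $\ell=1$. For every symmetric $\rho$, we have $T_\rho(x)=\tanh(x/\varepsilon)$. Fix $s<1/2$ and consider the cluster

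$$\rho(x)\propto\cosh(x/\varepsilon)^{-\lambda/s}.$$

Here $w=(1+\lambda)T_\rho-\mathrm{Id}$. Identity (4) reads $\lambda\|T_\rho\|^2=s(1-\|T_\rho\|^2)$, so $\|T_\rho\|^2=s/(1-s)$. The cluster has width $O(\varepsilon)$. Hence, as $\varepsilon\to0$,

$$W(\rho)\to1,\qquad a(\rho)\to2\sqrt{s(1-s)}=1/\Gamma .$$

For $\sigma=\varepsilon/100$ and small $\varepsilon$, a disturbance of size $0.2$ holds essentially the entire swarm midway between the two target points.

## VIII. Conclusions

Regularization, noise and velocity disturbances cannot be assessed separately. Without noise, an arbitrarily small regularization allows arbitrarily small disturbances to collapse the swarm. With constant positive noise, the worst-case error for a given disturbance size is determined, up to $O(\sqrt{d(\varepsilon+\sigma)})$, by the ratio $\sigma/\varepsilon$ and the variance of the target. Injecting noise at the level $\sigma=\varepsilon/2$ restores unit gain, with an offset of order $\sqrt{d\varepsilon}$.

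We have not optimized the constants in the offsets, and we prove sharpness only for constant parameters. Reflecting boundaries and finite noisy swarms are not covered.

## Appendix A. Proof of Lemma II.2

Let $(X,X')$ be any coupling of $\rho$ and $\rho'$. Draw $Y$ from $\pi_\rho(\cdot|X)$, conditionally independently of $X'$. Data processing gives $\mathrm{MI}(X';Y)\le\mathrm{MI}(X;Y)$. Using $(X',Y)$ as a competitor, we find

$$G_{\varepsilon'}(\rho')\le G_\varepsilon(\rho)-\mathbb E[b(X)\cdot(X'-X)]+\tfrac12\mathbb E|X'-X|^2+(\varepsilon'-\varepsilon)\,\mathrm{MI}(X;Y).\tag{25}$$

We have $\|b\|\le R+\|\mathrm{Id}\|_\rho$ and $\varepsilon\,\mathrm{MI}(X;Y)\le G_\varepsilon(\rho)\le\frac12(\|\mathrm{Id}\|_\rho^2+\ell^2)$. So (25), and the same inequality with the roles exchanged, give the local Lipschitz property.

Let $\rho_j\to\rho$. The plans $\pi_{\rho_j}$ are tight. Every weak limit is optimal for $\rho$, by continuity of $G_\varepsilon$ and joint lower semicontinuity of relative entropy. Hence $\pi_{\rho_j}\to\pi_\rho$. If $\nu_{\rho_j}\to\nu$ along a subsequence, we can pass to the limit in (1), so $\nu$ also represents $\pi_\rho$. The kernel in (1) at a single $x$ determines $\nu$, and therefore $\nu=\nu_\rho$. Thus $\nu_{\rho_j}\to\nu_\rho$ weakly on $\bar B_R$, which gives $T_{\rho_j}\to T_\rho$ locally uniformly.

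The curve in the last assertion is locally absolutely continuous [14, Thm. 8.3.1], and so is $G_{\varepsilon_t}(\rho_t)$. Let $\bar v_t$ be the projection of $v_t$ onto the tangent space. For a.e. $t$,

$$W_2\big(\rho_{t+\tau},(\mathrm{Id}+\tau\bar v_t)_\#\rho_t\big)=o(|\tau|)$$

by [14, Prop. 8.4.6]. At such a time where $G_{\varepsilon_t}(\rho_t)$ and $\varepsilon_t$ are differentiable, apply (25) with $X'=X+\tau\bar v_t(X)$, for both signs of $\tau$. This proves the formula with $\bar v_t$ in place of $v_t$. Since $b$ is a smooth gradient of linear growth, it is tangent, and $\langle b,\bar v_t\rangle=\langle b,v_t\rangle$. ∎

## Appendix B. Proof of Lemma II.3

We use the chain rule for the displacement convex functional $\mathcal H$ [14, Secs. 10.1.2 and 10.4.3]. If a curve has velocity $v_t$, and $\|v_t\|^2$ and $I(\rho_t)$ are integrable on a compact interval, then $\mathcal H(\rho_t)$ is absolutely continuous there, with derivative $\langle\nabla\log\rho_t,v_t\rangle$. It therefore suffices to prove that $I(\rho_t)$ is integrable.

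The curve $\rho_t^\tau=\rho_t*k_\tau$ solves the same equation with drift $f^\tau=((f\rho)*k_\tau)/\rho^\tau$. By Jensen's inequality, $\|f^\tau\|_{\rho^\tau}\le\|f\|_\rho$. Since $I(\rho^\tau_t)\le d/\tau$, the chain rule applies to this curve and gives

$$\tfrac d{dt}\mathcal H(\rho^\tau_t)\le-\frac{\sigma_t}2I(\rho^\tau_t)+\frac{\|f_t\|_{\rho_t}^2}{2\sigma_t}.\tag{26}$$

By (5), $I\ge2\pi ed\,e^{2\mathcal H/d}$. On a bounded time interval, (26) thus has the form $\dot{\mathcal H}\le-c\,e^{2\mathcal H/d}+C$, with $c,C>0$ independent of $\tau$. This bounds $\mathcal H(\rho^\tau_{t_1})$ from above for each $t_1>0$, uniformly in $\tau$. If $\mathcal H(\rho_0)<\infty$, (6) gives such a bound at $t_1=0$.

By (5), $\mathcal H(\rho^\tau_{t_2})$ is bounded below uniformly in $\tau\le1$. Integrating (26) therefore bounds $\int_{t_1}^{t_2}I(\rho_t^\tau)\,dt$ uniformly in $\tau\le1$. Lower semicontinuity of $I$ and Fatou's lemma give the result as $\tau\to0$. ∎
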